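# Lower Bounds for LP Relaxations of Matroid Median with One Extra Quota

Claude

*Autonomous unpublished manuscript*

## Abstract

In the median problem with types, the vertices of a metric space are divided into types, and there is a bound on the number of open centers of each type. Krishnaswamy, Kumar, Nagarajan, Sabharwal and Saha [SODA 2011] showed that the natural LP for this problem has constant integrality gap. Now suppose that some vertices, of various types, are red, and that at most $k$ red centers may be opened. Is there still a small LP with constant gap?

We show that there is none whose constraints are independent of the metric. The natural LP has gap $O(k)$, and enumerating the red centers gives constant gap at size $n^{k+O(1)}$. We prove that for every $\epsilon>0$, and all sufficiently large $n$ above a fixed polynomial in $k$, there are types and red vertices for which every such LP of size at most $n^{c\epsilon k}$ has gap at least $(1-\epsilon)k$. Here $c>0$ is an absolute constant. The bound is unconditional, allows arbitrary auxiliary variables, and holds on line metrics. It also survives the pruning rule that Kumar used to repair the knapsack median LP.

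The proof gives the same lower bound for minimum-cost bipartite perfect matching with at most $k$ red edges. There it is asymptotically exact, since the natural LP has gap at most $k+1$.

## 1 Introduction

In the *matroid median* problem we are given an $n$-vertex metric space and a matroid on its vertices. We must open an independent set of centers that minimizes the total distance from the vertices to their nearest centers. Krishnaswamy et al. [10] introduced the problem to model server placement with many server types, which is the case of a partition matroid. They proved that the natural LP has integrality gap at most 16.

The same paper studies a knapsack constraint in place of the matroid. There the natural LP has unbounded gap, even after the knapsack-cover inequalities are added. Kumar [12] later obtained a constant factor by guessing the optimal value and deleting the assignment variables that the guess rules out.

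We ask what linear programs can do when both kinds of constraint are present. We take the simplest combination: a partition matroid, and a knapsack with weights in $\{0,1\}$. Thus there is a bound for each type, and one further quota of $k$ on a set of *red* vertices that cuts across the types. For example, the red vertices could be the sites that need a permit. We call this problem QuotaMedian. Each of its two constraints is a matroid, so each alone admits a polynomial-size LP with constant gap.

### 1.1 Our Results and Techniques

We consider relaxations whose constraints may depend arbitrarily on the types, bounds and colors, while the metric enters only through the objective. This is the usual model of extended formulations. It includes the LP of [10] and its strengthenings by valid inequalities or lift-and-project rounds.

Two relaxations follow easily from [10]. The natural LP has gap at most $16(k+1)$. A disjunction over all choices of red centers has size $n^{k+O(1)}$ and gap at most 16. Our main result, Theorem 4.1, shows that in the worst case there is no trade-off between them:

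> For $\epsilon\in(0,1)$, $k\ge2$ and $n\ge\max\{n_0(\epsilon),k^{400}\}$, there are types and red vertices for which every relaxation of size at most $n^{\epsilon k/10^5}$ has gap at least $(1-\epsilon)k$ on some line metric.

The gap and the exponent of the size are both optimal up to constant factors, for fixed $\epsilon$. Taking $k$ to be a small power of $n$ gives a gap of $n^{\Omega(1)}$ at size $2^{n^{\Omega(1)}}$. The gap remains if the relaxation is also pruned by Kumar's rule.

We derive this from a result on *budgeted matching*, the problem of finding a minimum-cost bipartite perfect matching with at most $k$ red edges. Its natural LP has gap at most $k+1$. Theorem 3.1 shows that, with $N\ge\max\{N_0(\epsilon),k^{50}\}$ nodes on each side, no cost-independent LP of size at most $N^{\epsilon k/10^4}$ has gap below $(1-\epsilon)k$. The hard costs are in $\{0,1\}$, and for such costs the problem can be solved exactly in randomized polynomial time [13].

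The proof starts from a small nonnegative factorization of a slack matrix and has two stages.

- The first stage hides a small instance at a random place in a large one. It shows that a rank-one term loses almost no weight when we rearrange blue edges that are tight for a dual solution.

- The second stage compares configurations with one violated edge to configurations with two. A good LP leaves a surplus of weight in the latter, at each of $k+1$ possible *levels*. Unless the factorization has $N^{\Omega(k)}$ terms, it cannot locate most of the red edges. This lets us charge the surpluses of all levels to the same configurations, which gains the factor $k$.

These are lower bounds on LP size, and we make no claim about hardness of approximation. They do not cover semidefinite programs, or constraints that depend on the metric in other ways. We have not optimized the numerical exponents.

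### 1.2 Related Work

The ratio for matroid median was improved to 8 by Swamy [17] and to 7.081 by Krishnaswamy, Li and Sandeep [11]. Kumar's ratio for knapsack median was improved in [17, 11, 8], again using LPs that depend on guessed information about the optimum. For min-knapsack, the knapsack-cover inequalities [7] give gap 2. Bazzi et al. [3] showed that a cost-independent LP of quasi-polynomial size achieves $2+\epsilon$. Our theorem rules out any analogue of this for median problems under both a matroid and a knapsack.

Lower bounds on LP size through nonnegative rank go back to Yannakakis [18], and were extended to approximations in [4]. Rothvoss [15] proved that the non-bipartite matching polytope needs exponential size. Braun and Pokutta [5] and Sinha [16] treated its approximations, and Sinha obtained a bound of the form $\binom{n}{\Omega(1/\epsilon)}$.

The result closest to ours is by Jia, Svensson and Yuan [9]. They showed that the polytope of bipartite perfect matchings with *exactly* $k$ red edges needs exponential size for some $k$. That polytope is a face of the budgeted one, so exact formulations of budgeted matching are also exponential. We know of no earlier result that excludes a polynomial-size LP with constant gap for budgeted bipartite matching or for QuotaMedian.

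The matching lower bounds above all use parity inequalities. Our inequalities come from ordinary LP duality, and a polynomial-size LP already implies them up to a factor $k+1$. The task is to show that this factor cannot be reduced.

We borrow two ideas from Rothvoss [15], who builds on Razborov [14]. One is to exchange a piece of a configuration with pieces of a random background. The other is to bound the exceptional configurations as an intersecting family. Our use of mutual information follows [2, 6, 5]. The new ingredients are the levels, the argument that moves a red edge between levels, and the resulting sharp count.

## 2 Preliminaries

A *quota system* consists of a set $V$ of $n$ vertices, a partition into types $V_1,\dots,V_T$ with integer bounds $k_i\ge0$, and a red set $R\subseteq V$ with bound $k$. A nonempty set $S\subseteq V$ is *feasible* if $|S\cap V_i|\le k_i$ for all $i$ and $|S\cap R|\le k$. For a metric $d$, let $\mathsf{Opt}$ be the minimum of $\sum_u d(u,S)$ over feasible $S$. As in [10], distinct vertices may be at distance zero.

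An *assignment* is a map $\sigma:V\to S$ to a feasible set $S$ that fixes each element of $S$. We identify it with its $0/1$ matrix $(x_{uv})$. A *relaxation* of the quota system is a polyhedron $\mathcal Q$ of row-stochastic matrices that contains every assignment. Its *gap* is the supremum over metrics of
$$\mathsf{Opt}\Big/\min_{x\in\mathcal Q}\sum_{u,v}d(u,v)x_{uv}.$$
The *size* of a polyhedron is the least number of inequalities in a linear system that projects onto it. Auxiliary variables and equations are free.

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We write $[m]=\{1,\dots,m\}$ and $a_+=\max\{a,0\}$.

**FACT 2.1 ([18, 4]).** *Let $\mathcal Q$ be a polyhedron of size $s$. For finitely many points $x^j\in\mathcal Q$ and inequalities $a_i\cdot x\ge b_i$ valid on $\mathcal Q$, the matrix $(a_i\cdot x^j-b_i)_{i,j}$ has nonnegative rank at most $s+1$.*

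### 2.1 Two Relaxations for QuotaMedian

The natural LP has the constraints
$$\sum_v x_{uv}=1,\qquad 0\le x_{uv}\le y_v\le1,\qquad y(V_i)\le k_i,\qquad y(R)\le k.\tag{LP$_1$}$$

**FACT 2.2 ([10, Section 3]).** *Let $(x,y)$ have cost $C$ and satisfy these constraints, except possibly the last. Then there is a random set $S$ that obeys the type bounds, has expected cost at most $16C$, and satisfies $\Pr[v\in S]\le y_v$ for all $v$.*

Indeed, the rounding in [10] uses only the feasibility of $(x,y)$. It produces a point $z\le y$ of an integral polytope, and an affine objective of value at most $4C$ at $z$ (Claim 3.3 and Lemma 3.2 there). Each vertex of that polytope is an independent set whose cost is at most $4C$ plus three times its objective value (Lemma 3.3 there). Writing $z$ as a convex combination of vertices gives the stated form.

**LEMMA 2.1.** *For every quota system, $\mathsf{LP}_1$ has gap at most $16(k+1)$, and some relaxation of size $n^{k+O(1)}$ has gap at most 16.*

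*Proof.* Apply Fact 2.2 to a solution of $\mathsf{LP}_1$. Since $\mathbb E|S\cap R|\le k$, Markov's inequality shows that $|S\cap R|\le k$ with probability at least $1/(k+1)$. Conditioned on this event, the expected cost is at most $16(k+1)C$.

For the second claim, take each $R'\subseteq R$ of size $\min\{k,|R|\}$ and add to $\mathsf{LP}_1$ the equations $y_v=0$ for $v\in R\setminus R'$. The convex hull of these polytopes has size $n^{k+O(1)}$ by Balas' theorem [1]. Its optimum is attained in one of them, where Fact 2.2 always returns a feasible set. ∎

### 2.2 Budgeted Matching and Height Functions

Let $G_N$ be the bipartite graph with $N$ left nodes, $N$ right nodes, and both a red and a blue edge between each left and right node. The natural LP for budgeted matching adds the constraint "red mass at most $k$" to the perfect matching polytope. Decomposing a solution into perfect matchings and applying Markov's inequality shows that its gap is at most $k+1$ for nonnegative costs.

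Put $L=k+1$. A *height function* $h$ maps the nodes to $\{0,\dots,L\}$ so that the total height on the right exceeds the total on the left by exactly $L$. The *excess* of an edge from a left node $a$ to a right node $b$ is $h(b)-h(a)$ if the edge is blue, and $h(b)-h(a)-1$ if it is red. An edge is *violated* if its excess is positive, and *tight* if its excess is zero. Let $E_h$ be the set of violated edges, and write $\mathrm{viol}(h,\mu)=|\mu\cap E_h|$.

**OBSERVATION 2.1.** *Every perfect matching $\mu$ with at most $k$ red edges has $\mathrm{viol}(h,\mu)\ge1$.*

This holds because the excesses of its edges sum to at least $L-k=1$.

## 3 The Lower Bound for Budgeted Matching

Fix $\gamma\in(0,1/10]$ and integers
$$k\ge2,\qquad M\ge\max\{k,(24/\gamma)^{8/\gamma}\},\qquad N\ge M^{50}.$$
Let $0<\alpha<1$. Suppose that for some $r\le M^{\gamma k/8}$ there are nonnegative functions $P_j,Q_j$ with
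$$\mathrm{viol}(h,\mu)-\alpha=\sum_{j=1}^rP_j(h)Q_j(\mu)\tag{3.1}$$
for all height functions $h$ and all perfect matchings $\mu$ of $G_N$ with exactly $k$ red edges. We will show that $\alpha\le(1+5\gamma)/k$.

### 3.1 Stage I: Hiding a Small Instance

Let $w$ and $m$ be positive integers, chosen later, with $w+(L+2)m\le N$. The *core* is a copy of $G_w$. A *state* is a pair $(h,\mu)$, where $h$ is a height function on the core and $\mu$ is a perfect matching of the core with exactly $k$ red edges.

**Step (i): Random padding.** We extend a state to $N$ nodes on each side by adding the following disjoint pieces.

- For each $t\in[L]$, there are $m$ *height gadgets* of kind $t$. Each is one blue matching edge. A fair bit decides whether both its endpoints have height $0$ or both have height $t$.
- There are $m$ *swap gadgets*. Each has two left and two right nodes, all of height $0$. A fair bit selects one of its two blue perfect matchings.
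- The remaining nodes have height $0$ and are matched by fixed blue edges.

All bits are independent. We then map this layout onto $G_N$ by a uniformly random bijection $\tau$ that respects the two sides. All added edges are tight, so the number of violated edges does not change.

For $\omega=(\tau,j)$, let $p_\omega(h)$ be the average, over the height bits, of $P_j$ at the resulting height function. Let $q_\omega(\mu)$ be the average, over the swap bits, of $Q_j$ at the resulting matching. We omit the subscript $\omega$ and write $\int$ for $\mathbb E_\tau\sum_{j=1}^r$, so that $\int1=r$.

The height bits do not affect the matching, and the swap bits do not affect the heights. Hence (3.1) gives, for every state,
$$\int p(h)q(\mu)=\mathrm{viol}(h,\mu)-\alpha,\qquad\text{and}\qquad p(h)q(\mu)\le\mathrm{viol}(h,\mu)\ \text{ at every }\omega.\tag{3.2}$$

**Step (ii): Elementary moves.** An *elementary move* changes a state in one of two ways. It may move both endpoints of a tight blue matching edge from height $0$ to some height $t$, or back. Or it may exchange the partners in two blue matching edges whose four endpoints have height $0$, keeping both edges blue.

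**LEMMA 3.1.** *If $(h_0,\mu_0)$ and $(h_1,\mu_1)$ differ by an elementary move, then*
$$\int\big|p(h_0)q(\mu_0)-p(h_1)q(\mu_1)\big|\le w\sqrt{8\ln r/m}.$$

*Proof.* Both states have the same number $v$ of violated edges, and $1\le v\le w$. Choose between them by a fair bit $Y_0$, and pad as above to obtain $(\hat h,\hat\mu)$. Draw $I\in[r]$ with probability $P_I(\hat h)Q_I(\hat\mu)/(v-\alpha)$. Given $Y_0=b$, the law $\nu_b$ of $(\tau,I)$ has density $p(h_b)q(\mu_b)/(v-\alpha)$ with respect to $\int$.

The nodes involved in the move, together with the bit $Y_0$, form one more copy of a gadget. Let $Y_1,\dots,Y_m$ be the bits of the $m$ padding gadgets of that kind. The bits $Y_0,\dots,Y_m$ are independent given $\tau$, so their mutual informations with $I$ satisfy
$$\sum_{s=0}^m\mathbf I(Y_s;I\mid\tau)\le\mathbf H(I\mid\tau)\le\ln r.$$

These $m+1$ terms are equal. To see this, let $\rho$ be the permutation of the layout that interchanges copies $0$ and $s$. Replacing $\tau$ by $\tau\circ\rho$ and interchanging $Y_0$ with $Y_s$ preserves the distribution and leaves $(\hat h,\hat\mu)$ unchanged. Thus $(\tau\circ\rho,Y_s,I)$ has the same law as $(\tau,Y_0,I)$.

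Since $Y_0$ is independent of $\tau$, we get $\mathbf I(Y_0;\tau,I)\le\ln r/m$. By Pinsker's inequality, $\mathbf I(Y_0;\tau,I)\ge\|\nu_0-\nu_1\|_1^2/8$. Multiplying the resulting bound on $\|\nu_0-\nu_1\|_1$ by $v-\alpha\le w$ proves the lemma. ∎

**Step (iii): Rearranging tight blue edges.** Let $\delta_0,\dots,\delta_L$ be the unit vectors indexed by heights. The *imbalance* of a node set under $h$ is the sum of $\delta_{h(b)}$ over its right nodes $b$, minus the sum of $\delta_{h(a)}$ over its left nodes $a$. Put
$$\eta=17w^2\sqrt{\ln r/m}.$$
The next lemma allows changes that create violated edges, and so its conclusion is one-sided.

**LEMMA 3.2.** *Let $(h,\mu)$ be a state, and let $X$ be the set of endpoints of some tight blue edges of $\mu$.*

*(a) If $\mu'$ is obtained from $\mu$ by rematching $X$ with blue edges, then $\int p(h)\,(q(\mu)-q(\mu'))_+\le\eta$.*

*(b) If a height function $h'$ agrees with $h$ outside $X$, and $X$ has imbalance zero under $h'$, then $\int q(\mu)\,(p(h)-p(h'))_+\le\eta$.*

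*Proof.* Let $h^\circ$ be $h$ with all heights in $X$ set to $0$. In case (a), put $h'=h^\circ$. In case (b), obtain $\mu'$ by rematching $X$ with blue edges that are tight under $h'$, which is possible because the imbalance is zero. Consider the states
$$(h,\mu),\quad(h^\circ,\mu),\quad(h^\circ,\mu'),\quad(h',\mu'),$$
and let $\phi_0,\dots,\phi_3$ be the corresponding products $pq$. Consecutive states differ by at most $w$ elementary moves. By Lemma 3.1, the function $\Delta=\sum_{i=0}^2|\phi_i-\phi_{i+1}|$ therefore satisfies $2\int\Delta\le\eta$.

It remains to bound each integrand by $2\Delta$. Both are at most $\phi_0$, so we may assume that $\Delta<\phi_0/2$. Then every $\phi_i$ exceeds $\phi_0/2>0$, and
$$\frac{q(\mu')}{q(\mu)}=\frac{\phi_2}{\phi_1},\qquad\frac{p(h')}{p(h)}=\frac{\phi_1}{\phi_0}\cdot\frac{\phi_3}{\phi_2}.$$
Now $\phi_0(1-\phi_{i+1}/\phi_i)_+\le2|\phi_i-\phi_{i+1}|$ for each $i$. Together with $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$, this gives both bounds. ∎

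### 3.2 Stage II: Counting over the Levels

**Step (i): Building the core.** Let $J=2\lceil L/\gamma\rceil+1$ and $K=\binom J2$, so that $K\ge JL/\gamma$. A *level* is a number $\theta\in[L]$, and we write $\beta_\theta=\delta_\theta-\delta_{\theta-1}$. The core consists of a *panel* and $k$ *blocks*.

The panel is a fixed blue matching with the edges listed below. An edge is *off* when both its endpoints have height $0$. It is *on* when they have the heights in the last column.

| Panel edges | Number | (left, right) heights when on |
|---|---|---|
| up edges of level $\theta$ | $J$ for each $\theta$ | $(\theta-1,\theta)$ |
| down edges of level $\theta$ | $K$ for each $\theta$ | $(\theta,\theta-1)$ |
| long edges | $K-J$ | $(0,L)$ |
| spare edge | 1 | $(\ell-1,\ell)$, for a specified level $\ell$ |

When all up, down and long edges are on, their total imbalance is
$$(J-K)\sum_\theta\beta_\theta+(K-J)(\delta_L-\delta_0)=0.\tag{3.3}$$

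Each block has a *lower half* and an *upper half*. The lower half has left nodes $a_1,\dots,a_M$ and $M-1$ right nodes. The upper half has right nodes $b_1,\dots,b_M$ and $M-1$ left nodes.

A block is *at level* $\ell$ if its lower half has height $\ell-1$ and its upper half has height $\ell$. It is matched *in position* $s\in[M]$ if we take the red edge $a_sb_s$, and match the rest of each half within itself by blue edges in some fixed way. All these edges are tight, whatever the level and the position.

For $g\in[M]^k$, let $\mu_g$ consist of the panel together with each block $i$ matched in position $g_i$.

A *labeling* is an injection $\lambda:[k]\to[L]$, and it misses exactly one level. A *triple* $H$ consists of two up edges and one down edge, all of the same level. There are $LK^2$ triples. We use two families of height functions, both of which put each block $i$ at level $\lambda(i)$.

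- In $h_{H,\lambda}$, the labeling $\lambda$ misses the level of $H$. The three edges of $H$ are on, and all other panel edges are off.
- In $h^*_\lambda$, every panel edge is on, and the spare edge is at the level missed by $\lambda$.

In both cases the whole core has imbalance $\sum_\theta\beta_\theta=\delta_L-\delta_0$, so these are height functions. Define
$$p_H=\mathbb E_\lambda\,p(h_{H,\lambda}),\qquad p^*=\mathbb E_\lambda\,p(h^*_\lambda),\qquad\bar q=\mathbb E_g\,q(\mu_g).$$
All three averages are uniform. The first is over the $k!$ labelings that miss the level of $H$, and the second is over all $L!$ labelings. Counting violated edges in (3.2) gives
$$\int p_H\bar q=2-\alpha,\qquad\int p^*\bar q\le LJ+(K-J)+1\le(1+\gamma)K.\tag{3.4}$$

**Step (ii): Few red edges can be located.** At each $\omega$, let $\pi$ be the distribution on $[M]^k$ proportional to $q(\mu_g)$. If $\bar q=0$, let $\pi$ be uniform. Write $\pi_i$ for its $i$-th marginal. Block $i$ is *pinned* if $\pi_i(s)>1/2$ for some $s$, which we then call its *likely position*. Otherwise the block is *free*. We call $\omega$ *bad* if more than $\gamma k$ blocks are pinned.

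**LEMMA 3.3.** *For every triple $H$, we have $\int_{\mathrm{bad}}p_H\bar q\le\gamma/k$.*

*Proof.* Fix a bad $\omega$. Let $Z$ be the set of $g$ that put at least $\gamma k/4$ pinned blocks in their likely positions. Under $\pi$, the expected fraction of pinned blocks in their likely positions exceeds $1/2$. So this fraction is at least $1/4$ with probability at least $1/3$, and $\pi(Z)\ge1/3$.

The uniform measure of $Z$ is at most $2^kM^{-\gamma k/4}$. Also $p_Hq(\mu_g)\le2$ for every $g$, by (3.2). Hence
$$p_H\bar q\le3\,\mathbb E_g\big[\mathbf 1_{g\in Z}\;p_Hq(\mu_g)\big]\le6\cdot2^kM^{-\gamma k/4}.$$
Since $\int1=r\le M^{\gamma k/8}$, the integral is at most $6(2M^{-\gamma/8})^k\le6(\gamma/12)^k\le\gamma/k$. ∎

**Step (iii): Moving a free block to another level.** We now compare the triples of all levels with the single function $p^*$. Lemma 3.2 does not let us change the heights at the ends of a red edge. In a free block, however, the red edge has more than one plausible position. We can therefore change the heights in two rounds, using a different position in each.

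Put $\kappa=\dfrac{L}{(1-\gamma)k}$.

**LEMMA 3.4.** *For every triple $H$, we have $\int\bar q\,(p_H-\kappa p^*)_+\le\gamma/k+4M\eta$.*

*Proof.* Let $\theta$ be the level of $H$. Fix a labeling $\lambda$ that misses $\theta$ and a block $i$, and put $\ell=\lambda(i)$. Let $\lambda^i$ be $\lambda$ with its value at $i$ changed to $\theta$, so that $\lambda^i$ misses $\ell$. Write $h=h_{H,\lambda}$ and $h^*=h^*_{\lambda^i}$.

For $s\in[M]$, obtain an intermediate height function $h_s$ from $h$ as follows. Turn on the whole panel, with the spare edge at level $\ell$. Then give the nodes $a_s$ and $b_s$ of block $i$ the heights $\theta-1$ and $\theta$.

*From $h$ to $h_s$.* Take any $g$ with $g_i\ne s$. Let $X$ consist of the endpoints of the panel edges outside $H$ and of the blue edges of $\mu_g$ in block $i$. These edges are tight under $h$, and $X$ contains $a_s$ and $b_s$.

Under $h_s$, the panel part of $X$ has imbalance $\beta_\ell-\beta_\theta$, by (3.3). The block part had imbalance zero under $h$, and the new heights of $a_s,b_s$ change this to $\beta_\theta-\beta_\ell$. The total is zero, so Lemma 3.2(b) applies. Averaging over $g$ gives
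$$\int\bar q\,(1-\pi_i(s))\,(p(h)-p(h_s))_+\le\eta.\tag{3.5}$$

*From $h_s$ to $h^*$.* Take any $g$ with $g_i=s$. The blue edges of $\mu_g$ in block $i$ now avoid $a_s$ and $b_s$, so they are tight under $h_s$. They are also tight under $h^*$, and the two height functions differ only at their endpoints. So Lemma 3.2(b) applies again. These $g$ form a $1/M$ fraction of $[M]^k$, and therefore
$$\int\bar q\,\pi_i(s)\,(p(h_s)-p(h^*))_+\le\eta/M.\tag{3.6}$$

*Combining the two rounds.* At every $\omega$,
$$(p(h)-p(h^*))_+\le\sum_s\pi_i(s)\Big[(p(h)-p(h_s))_++(p(h_s)-p(h^*))_+\Big].$$
When block $i$ is free, $\pi_i(s)\le1-\pi_i(s)$ for all $s$. Summing (3.5) and (3.6) over $s$ gives
$$\int\bar q\;\mathbf 1_{i\text{ free}}\,\big(p(h_{H,\lambda})-p(h^*_{\lambda^i})\big)_+\le(M+1)\eta.\tag{3.7}$$

*Averaging over $\lambda$ and $i$.* The map $(\lambda,i)\mapsto\lambda^i$ is injective: $i$ is the block that $\lambda^i$ labels $\theta$, and $\lambda(i)$ is the level that $\lambda^i$ misses. Its domain has $k\cdot k!$ elements, and there are $L!$ labelings. Hence $\mathbb E_{\lambda,i}\,p(h^*_{\lambda^i})\le(L/k)p^*$.

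Whether a block is free does not depend on $\lambda$. So if $\omega$ is not bad,
$$(1-\gamma)p_H\le\mathbb E_{\lambda,i}\big[\mathbf 1_{i\text{ free}}\,p(h_{H,\lambda})\big]\le\frac Lk\,p^*+\mathbb E_{\lambda,i}\Big[\mathbf 1_{i\text{ free}}\big(p(h_{H,\lambda})-p(h^*_{\lambda^i})\big)_+\Big].$$
By (3.7), these $\omega$ contribute at most $(M+1)\eta/(1-\gamma)\le4M\eta$ to the integral in the lemma. By Lemma 3.3, the bad $\omega$ contribute at most $\gamma/k$. ∎

**Step (iv): Cancelling a violation.** For an up edge $e$ and a down edge $f$ of the same level, let $\mu_g^{ef}$ be $\mu_g$ with the partners in $e$ and $f$ exchanged, using blue edges. Put $q_{ef}=\mathbb E_g\,q(\mu_g^{ef})$.

If $e,f\in H$, both new edges are tight under $h_{H,\lambda}$, and only the other up edge of $H$ is violated. If $e,f\notin H'$, then $e$ and $f$ are tight under every $h_{H',\lambda}$, so Lemma 3.2(a) applies. Averaging over $\lambda$ and $g$, and using the convexity of $(\cdot)_+$, we obtain
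$$\int p_Hq_{ef}=1-\alpha\quad\text{if }e,f\in H,\qquad\int p_{H'}(\bar q-q_{ef})_+\le\eta\quad\text{if }e,f\notin H'.\tag{3.8}$$

Call two triples *rivals* if they have different down edges and different pairs of up edges. At a given $\omega$, call $H$ *dominant* if $p_H>p_{H'}$ for every rival $H'$.

**CLAIM 3.1.** *At every $\omega$, at most $K$ triples are dominant.*

*Proof.* No two dominant triples are rivals, so they all have the same level. The triples of one level form a $K\times K$ grid, indexed by the up pair and the down edge. Any two dominant triples share a row or a column of this grid. Hence they all lie in one row or all lie in one column. ∎

**LEMMA 3.5.** *The factorization (3.1) implies $\alpha\le(1+5\gamma)/k$.*

*Proof.* Let $f(H)$ be the down edge of $H$. For each rival $H'$ of $H$, fix an up edge $e(H,H')\in H\setminus H'$. Note that also $f(H)\notin H'$.

Fix $\omega$. If $H$ is not dominant, it has a rival $H'$ with $p_{H'}\ge p_H$. With $e=e(H,H')$ and $f=f(H)$, we then have
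$$p_H\bar q\le p_Hq_{ef}+p_{H'}(\bar q-q_{ef})_+.$$
If $H$ is dominant, we use $p_H\bar q\le\kappa p^*\bar q+\bar q(p_H-\kappa p^*)_+$. Summing over $H$ and applying Claim 3.1 gives
$$\begin{aligned}\sum_Hp_H\bar q\le{}&\sum_H\ \sum_{\text{up }e\in H}p_H\,q_{e\,f(H)}+K\kappa\,p^*\bar q+\sum_H\bar q\,(p_H-\kappa p^*)_+\\&+\sum_H\ \sum_{\text{rivals }H'}p_{H'}\big(\bar q-q_{e(H,H')\,f(H)}\big)_+.\end{aligned}$$
Integrate, and divide by the number $LK^2$ of triples. By (3.4), (3.8) and Lemma 3.4,
$$2-\alpha\le2(1-\alpha)+\frac{1+\gamma}{(1-\gamma)k}+\frac\gamma k+(4M+LK^2)\eta.\tag{3.9}$$

Let $m$ be the least positive integer for which the last term is at most $\gamma/k$. We check that the padding fits. Since $k\le M$ and $1/\gamma\le M$, we have $K\le10M^4$, $w\le30M^5$ and $\ln r\le M^2$. These give $m\le10^{13}M^{44}$, and so $w+(L+2)m\le M^{50}\le N$.

Finally, $(1+\gamma)/(1-\gamma)\le1+3\gamma$. So (3.9) rearranges to $\alpha\le(1+5\gamma)/k$. ∎

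**THEOREM 3.1.** *For every $\epsilon\in(0,1)$ there is $N_0(\epsilon)$ such that the following holds for all $k\ge2$ and $N\ge\max\{N_0(\epsilon),k^{50}\}$. Let $\mathcal Q$ be a polyhedron of size at most $N^{\epsilon k/10^4}$ that contains the incidence vector of every perfect matching of $G_N$ with exactly $k$ red edges. Then there are a height function $h$ and a point $z\in\mathcal Q$ with*
$$z(E_h)<(1+0.6\,\epsilon)/k.$$
*In particular, every relaxation of budgeted matching on $G_N$ of this size has gap at least $(1-\epsilon)k$ for some costs in $\{0,1\}$.*

*Proof.* Put $\gamma=\epsilon/10$, $M=\lfloor N^{1/50}\rfloor$ and $\alpha=(1+6\gamma)/k<1$. For large $N_0(\epsilon)$, the assumptions of this section hold, and $N\le M^{51}$. The size of $\mathcal Q$ is then at most $M^{\gamma k/16}\le M^{\gamma k/8}-1$.

If $z(E_h)\ge\alpha$ were valid on $\mathcal Q$ for every $h$, Fact 2.1 would give a factorization (3.1), contradicting Lemma 3.5. This proves the first statement. For the second, give cost 1 to the edges of $E_h$ and cost 0 to all others, and apply Observation 2.1. ∎

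## 4 The Lower Bound for QuotaMedian

We now turn matchings into sets of centers. We also arrange that the fractional solution survives Kumar's pruning [12] (see also [17]). Given a guess $\Gamma$ for the optimum, this rule sets $x_{uv}=0$ whenever
$$\sum_{u'\in V}\big(d(u,v)-d(u,u')\big)_+>\Gamma.\tag{4.1}$$
The left side is a lower bound on the cost of any solution in which $v$ is the nearest center to $u$.

Fix $\epsilon\in(0,1)$, $k\ge2$ and $n\ge k^{400}$, with $n$ sufficiently large in terms of $\epsilon$. Put $N=\lfloor n^{1/8}\rfloor$ and $t=2k$.

**The quota system.** Obtain a bipartite graph $G'$ from $G_N$ by replacing each edge $e$ with a path of $2t-1$ edges. The $t$ edges in odd positions are *forward*, and the others are *backward*. If $e$ is red, color the first edge of its path red. No other edge is red.

A perfect matching of $G'$ uses, on each path, either all the forward edges or all the backward edges. So the perfect matchings of $G'$ correspond to those of $G_N$, with the same number of red edges. The graph $G'$ has at most $8N^3$ edges and at most $4N^3$ nodes on each side.

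The vertex set $V$ consists of the edges of $G'$, together with enough *dummy* vertices to make $|V|=n$. The edges at each right node form a type with bound 1. The dummies form a type with bound 0. The red vertices are the red edges.

Every vertex has an *owner*, which is a left node of $G'$. An edge is owned by its left endpoint. The dummies are divided evenly, so that each left node owns $D$ or $D+1$ of them, where $D\ge N^5/5$.

**The metrics.** Each height function $h$ on $G_N$ defines a line metric $d_h$. Number the left nodes of $G'$. Place each vertex owned by the $a$-th left node at the point $(t+1)a$. Then move the forward edges on the paths of all $e\in E_h$ one unit to the right. Vertices with the same owner are at distance at most 1, and vertices with different owners are at distance at least $t$.

**LEMMA 4.1.** *Under $d_h$, we have $\mathsf{Opt}\ge tD$.*

*Proof.* Let $S$ be feasible. If some left node owns no center, its dummies pay at least $tD$ in total. Otherwise, the type bounds force $S$ to be a perfect matching of $G'$, and it has at most $k$ red edges. By Observation 2.1, it contains the $t$ forward edges of some $e\in E_h$. The dummies of their $t$ owners each pay 1. ∎

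**THEOREM 4.1.** *For every $\epsilon\in(0,1)$ there is $n_0(\epsilon)$ such that the following holds for all $k\ge2$ and $n\ge\max\{n_0(\epsilon),k^{400}\}$. There is a quota system with $n$ vertices and red bound $k$ such that, for every relaxation $\mathcal Q$ of size at most $n^{\epsilon k/10^5}$, some line metric $d$ and some $x\in\mathcal Q$ satisfy $\mathsf{Opt}>0$ and*
$$\sum_{u,v}d(u,v)x_{uv}\le\frac{\mathsf{Opt}}{(1-\epsilon)k}.$$
*Moreover, $x$ survives the pruning rule (4.1) for every guess $\Gamma\ge\mathsf{Opt}/k$.*

*Proof.* Use the quota system above. Given a vector $z$ on the edges of $G_N$, give each forward edge on the path of $e$ the value $z_e$, and each backward edge the value $1-z_e$. Let $x(z)_{uv}$ be the value of $v$ if $v$ is an edge with the same owner as $u$, and let it be $0$ otherwise.

The map $z\mapsto x(z)$ is affine, and it sends every perfect matching with at most $k$ red edges to an assignment. So the polyhedron $\{z:x(z)\in\mathcal Q\}$ contains all these matchings. Its size is at most $n^{\epsilon k/10^5}\le N^{\epsilon k/10^4}$. By Theorem 3.1, there are $h$ and $z$ such that $x=x(z)$ lies in $\mathcal Q$ and $z(E_h)<(1+0.6\,\epsilon)/k$.

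We bound the cost of $x$ under $d_h$. Choose $D$ dummies from each owner. Together they pay exactly $tD\cdot z(E_h)$. There are at most $12N^3$ other vertices. Each of them pays at most 1, because its row of $x$ is a probability vector supported on vertices with the same owner. For large $N$ we have $12N^3\le0.2\,\epsilon D=0.1\,\epsilon\,tD/k$. By Lemma 4.1, the total cost is therefore at most
$$\frac{(1+0.7\,\epsilon)\,tD}{k}\le\frac{\mathsf{Opt}}{(1-\epsilon)k}.$$

Finally, suppose that $x_{uv}>0$. Then $d_h(u,v)\le1$. So only vertices with the same owner as $u$ contribute to the left side of (4.1), and each contributes at most 1. Their number is at most
$$D+1+2N\le2D=tD/k\le\mathsf{Opt}/k\le\Gamma.$$
Hence $x_{uv}$ is not pruned. ∎
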